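# Near-Minimax Learning of Smooth Elliptic SDEs on the Torus by Matching Two-Time Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Dimensional Matching (FDM) trains a neural stochastic differential equation (SDE) by scoring its joint distribution at two random times. The objective is known to be strictly proper for Markov processes, but this gives no bound on the error of the learned path law. We prove such bounds for time-homogeneous, uniformly elliptic SDEs on the $d$-dimensional torus with no hidden coordinates. The drift and initial density have $\beta\ge4$ bounded derivatives, and the diffusion matrix has $\beta+1$. We use a weighted Matérn kernel of order at most $\beta-3$, whose bandwidth is the square root of the time gap. Up to logarithmic factors, the root of the excess score is equivalent to a negative Sobolev distance between the coefficients, and it bounds the Wasserstein distance between path laws for the time-averaged path metric. Given $n$ paths, each observed at two uniform times, maximizing this score over a finite net learns the path law at rate $n^{-(\beta+2)/(2\beta+4+d)}$ up to logarithms. For $d\ge2$ no estimator has a better exponent. For a well-specified neural model in this class with $p$ bounded, Lipschitz parameters, the rate is $\sqrt{p/n}$ up to logarithms. In contrast, a Gaussian kernel of fixed bandwidth certifies at best logarithmic accuracy.

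## 1 Introduction

Stochastic differential equations describe systems driven by noise. A *Neural SDE* represents the coefficients by neural networks and serves as a generative model for paths (Kidger et al., 2021; Issa et al., 2023). Its purpose is to reproduce a law on path space, so its error should be measured there.

Zhang et al. (2025) proposed to train such models by *Finite Dimensional Matching* (FDM). One draws two uniform times and applies a kernel score to the joint distribution at those times. They proved that, among continuous Markov processes, only the true law maximizes the expected score. They also noted that each data path needs to be observed only twice.

Their analysis bounds the sampling error of the score and its response to a change of coefficients. It leaves open the reverse direction, on which learning depends. Does a nearly optimal score force a nearly correct path law? How accurately can any method learn a path law from two observations per path, and can FDM reach that accuracy?

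There are two obstacles. A kernel score is a weak distance, so it does not directly control the conditional distributions from which a Markov path is built. Also, chaining many short transitions accumulates their errors.

We answer these questions for smooth, time-homogeneous, uniformly elliptic SDEs on the torus, using the Wasserstein distance for the time-averaged path metric. In this setting, and up to logarithmic factors, our contributions are the following.

- We give a kernel for which the root of the excess FDM score bounds the path Wasserstein distance linearly. The link is a distance that measures the drift in $H^{-2}$ and the diffusion matrix in $H^{-1}$.
- We determine the minimax rate from two uniformly timed observations per path when $d\ge2$. It is $n^{-(\beta+2)/(2\beta+4+d)}$, and FDM over a finite net attains it.
- We show that the fixed-bandwidth Gaussian kernel used by Zhang et al. admits no polynomial bound of this kind.

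The rate is faster than the classical rate $n^{-\beta/(2\beta+d)}$ for estimating a $\beta$-smooth function. The latter is what one obtains by estimating the drift in $L^2$ from *complete* paths and applying a Gronwall or Girsanov bound.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main theorem and the algorithm. Section 5 treats sample complexity and sensitivity, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Related Work

### 2.1 Scoring Rules

Kernel scores are proper, and their excess score is a squared maximum mean discrepancy (Gneiting & Raftery, 2007; Gretton et al., 2012). Issa et al. (2023) apply them to whole paths through signature kernels. Our objective is that of Zhang et al. (2025), with a kernel that depends on the time gap.

Daskalakis & Pan (2017) and Ding et al. (2021) bound divergences between Bayesian networks by sums of local divergences. For a Markov chain, the sum has one term per step. We use their total variation inequality for three times.

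### 2.2 Estimation and Stability of SDEs

Hansen & Scheinkman (1995) and Duffie & Glynn (2004) derive moment conditions for a generator from pairs of observations, the latter at random times. Our resolvent identity is in this tradition. Nonparametric rates for the coefficients are known for scalar diffusions sampled at low frequency (Gobet et al., 2004), for independent complete paths (Comte & Genon-Catalot, 2020), and for sparsely observed linear SDEs (Mohammadi et al., 2024). Niles-Weed & Berthet (2022) obtain Wasserstein rates for a finite-dimensional density through negative smoothness norms. We are not aware of an earlier minimax rate for a path law from two observations per path.

Konakov et al. (2017) bound the change in transition densities by an $L^q$ norm of the drift difference and a Hölder norm of the diffusion difference. Konakov et al. (2026) turn such density bounds into path couplings on a single time grid. Galeati & Ling (2023) use Zvonkin's (1974) transform to gain up to one derivative on the drift for solutions driven by the same noise. These works assume less regularity than we do, and their path bounds use a stronger metric. Our bound gains two derivatives on the drift and one on the diffusion matrix.

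Our coupling borrows the dyadic scheme of Komlós et al. (1975). Alfonsi et al. (2014) also use bridges for pathwise transport bounds. Our change of variables is a linearized form of Moser's (1965) method of matching densities.

## 3 Preliminaries

**Background and Notations.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its geodesic distance and normalized Lebesgue measure. We write $\langle f,g\rangle=\int fg$ and
$$\|f\|_{H^j}^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^j|\hat f(\nu)|^2 .$$
The norm $\|f\|_{C^j}$ is the largest supremum norm of a derivative of order at most $j$ of an entry of $f$.

Fix integers $m\ge1$ and $\beta\ge m+3$, and a number $M\ge2$. Constants $c,C>0$ depend only on $d,m,\beta,M$. Put $\ell(x)=\log(e+1/x)$, and read $x\ell(x)^q$ as $0$ at $x=0$.

**SDE Class.** Consider
$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dB_t,\qquad X_0\sim\rho_0,\qquad t\in[0,1],$$
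with generator $L=a:\nabla^2+b\cdot\nabla$. The class $\Sigma$ consists of all triples $(\rho_0,b,a)$ such that $\rho_0$ is a probability density, $a$ is symmetric, and
$$\rho_0\ge M^{-1},\qquad a\succeq M^{-1}I,\qquad \|\rho_0\|_{C^\beta},\ \|b\|_{C^\beta},\ \|a\|_{C^{\beta+1}}\le M .$$
All three components are unknown. We identify a triple with its path law $P$. The densities of $X_s$ and $(X_s,X_t)$ are $\rho_s$ and $\pi_{s,t}$. Primes refer to a second law $P'$.

**Distances.** The path Wasserstein distance is
$$W(P,P')=\inf\ \mathbb E\int_0^1\operatorname{dist}(X_t,X'_t)\,dt,$$
where the infimum is over couplings. It controls the expectation of every functional that is Lipschitz for this path metric, however many times the functional involves. The coefficient distance is
$$\mathcal E(P,P')=\|\rho_0-\rho_0'\|_{H^{-2}}+\|b-b'\|_{H^{-2}}+\|a-a'\|_{H^{-1}}.$$

**Scoring Rules.** For a positive definite kernel $k$, the kernel score is
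$$S_k(\pi,z)=2\,\mathbb E\,k(Z,z)-\mathbb E\,k(Z,Z'),$$
where $Z,Z'\sim\pi$ are independent. Larger scores are better.

## 4 Parabolic Finite Dimensional Matching

### 4.1 A Scoring Rule That Controls the Path Law

In time $\delta$ a diffusion moves a distance of order $\sqrt\delta$. We use this distance as the bandwidth.

Let $J_\delta=(1-\delta\Delta)^{-m}$. This operator is convolution with a probability density $j_\delta$, the periodized Matérn kernel of order $m$. The kernel is bounded when $m>d/2$. For every $m\ge1$ it is integrable, which suffices because $\pi_{s,t}$ is bounded for $s<t$.

**Definition 1.** Let $s<t$ be two independent uniform times in $[0,1]$, put in order. Set
$$k_\delta\big((x,y),(x',y')\big)=\delta^{d/2}j_\delta(x-x')\,j_\delta(y-y').$$
The expected *parabolic FDM score* is
$$\bar S(P,P')=\mathbb E_{s,t}\,\mathbb E_{Y\sim P'}\,S_{k_{t-s}}\big(\pi_{s,t},(Y_s,Y_t)\big).$$

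Write $\|U\|_{(\delta)}=\delta^{d/4}\|(J_\delta\otimes J_\delta)^{1/2}U\|_2$. The excess score is
$$\mathcal D(P,P')^2:=\bar S(P',P')-\bar S(P,P')=\mathbb E_{s,t}\|\pi_{s,t}-\pi'_{s,t}\|_{(t-s)}^2 .$$

**Theorem 2.** *For all $P,P'\in\Sigma$:*

*(a)* $\ W\le C\,\mathcal E\,\ell(\mathcal E)^{5/2}$;

*(b)* $\ \mathcal E\le C\,\mathcal D\,\ell(\mathcal D)^{2+d/4}$;

*(c)* $\ \mathcal D\le C\,\mathcal E\,\ell(\mathcal E)^{3/2}$.

*In particular,* $W\le C\,\mathcal D\,\ell(\mathcal D)^{9/2+d/4}$.

Parts (a) and (b) show that the score is strong enough to control the path law. Part (c) shows that it is weak enough for $\Sigma$ to have small covering numbers. The optimal rate uses both facts.

### 4.2 Algorithm

Let $Y^1,\dots,Y^n$ be independent paths with law $P^\star$. Path $i$ is observed only at times $s_i<t_i$, drawn as in Definition 1 and independently of everything else.

> **Algorithm 1: Parabolic FDM**
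>
> **Input:** the observations and a finite model class $\mathcal M\subset\Sigma$.
>
> 1. For $P\in\mathcal M$, form $\hat S(P)=\frac1n\sum_{i=1}^n S_{k_{t_i-s_i}}\big(\pi_{s_i,t_i},(Y^i_{s_i},Y^i_{t_i})\big)$.
> 2. Return a maximizer $\hat P$.

The kernel does not depend on $n$. The objective involves the model only through expectations, so it can be estimated from simulated paths without evaluating a likelihood. Our results concern its exact value.

## 5 Theoretical Properties

### 5.1 Sample Complexity

**Theorem 3.** *For $n\ge2$, every $P^\star\in\Sigma$, and every finite $\mathcal M\subset\Sigma$,*
$$\mathbb E\,W(\hat P,P^\star)\le C(\log n)^{6+d/4}\left(\min_{P\in\mathcal M}\mathcal E(P,P^\star)+\sqrt{\frac{\log(n|\mathcal M|)}{n}}\right).$$

This applies to networks with finite-precision weights.

**Corollary 4.** *Let $\Theta\subset[-1,1]^p$. Suppose $\theta\mapsto(\rho_0^\theta,b^\theta,a^\theta)\in\Sigma$ is $R$-Lipschitz from $\ell^\infty$ to $L^2$, with $R\ge1$. Form $\mathcal M$ by choosing one parameter in $\Theta$ from each grid cell of side $1/(Rn)$ that meets $\Theta$. Then, for $n\ge2$ and $P^\star\in\Sigma$,*
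$$\mathbb E\,W(\hat P,P^\star)\le C(\log n)^{6+d/4}\left(\inf_{\theta}\mathcal E(P^\theta,P^\star)+\sqrt{\frac{p\log(Rn)}n}\right).$$

The weights need not be identifiable. For the whole class, the upper and lower rates match up to logarithms.

**Theorem 5.** *Let $q=(\beta+2)/(2\beta+4+d)$.*

*(a) For every $n\ge2$ there is a finite $\mathcal M\subset\Sigma$ for which Algorithm 1 satisfies*
$$\sup_{P^\star\in\Sigma}\mathbb E\,W(\hat P,P^\star)\le C\,n^{-q}(\log n)^{7+d/4}.$$

*(b) If $d\ge2$ and $n$ is large enough, every estimator $\tilde P$ based on the same observations satisfies*
$$\sup_{P^\star\in\Sigma}\mathbb E\,W(\tilde P,P^\star)\ge c\,(n\log n)^{-q}.$$
*This holds even if it is known that $a=I/2$ and $\rho_0=1$.*

The lower bound uses divergence-free drifts, which leave all one-time marginals unchanged. These examples satisfy $W\ge c\,\mathcal E$, so Theorem 2(a) is also sharp up to its logarithm.

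### 5.2 Sensitivity

A fixed Gaussian kernel is much less sensitive to changes in the path law.

**Proposition 6.** *Let $\mathcal D_{\rm RBF}^2$ be the excess FDM score for a periodized Gaussian kernel of fixed bandwidth. For every integer $N\ge1$ there are $P,P'\in\Sigma$ with*
$$W(P,P')\ge cN^{-\beta-2},\qquad \mathcal D_{\rm RBF}(P,P')\le Ce^{-cN^2}.$$
*Here the constants also depend on the kernel.*

Thus $\mathcal D_{\rm RBF}\le\varepsilon$ cannot certify a path error of smaller order than $(\log(1/\varepsilon))^{-(\beta+2)/2}$ on $\Sigma$.

## 6 Conclusion, Limitations, and Future Work

For smooth, time-homogeneous, uniformly elliptic SDEs on the torus, a two-time kernel score controls the path law almost linearly. When $d\ge2$, maximizing it over a net is minimax optimal up to logarithms for two uniformly timed observations per path.

The results do not cover hidden coordinates, degenerate noise, time-dependent coefficients, or the supremum metric on paths. The constants depend on the dimension, and the logarithmic powers are not optimized. We do not analyze gradient training or simulation error, which grows for short time gaps, and we report no experiments. Finding the best distribution of time pairs is a natural next question.

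## A Proof of Theorem 2

### A.1 Standard estimates

Let $T_r$ be the semigroup of $L$, with transition density $p_r(x,y)$. Let $L^*$ be the formal adjoint, and let $\gamma_r$ be the density of $N(0,rI)$ wrapped onto the torus. The following facts hold uniformly on $\Sigma$ for $0<r\le1$ and $0\le s\le1$.

**(F1)** For $|\alpha|\le3$,
$$|\partial_x^\alpha p_r(x,y)|+|\partial_y^\alpha p_r(x,y)|\le Cr^{-|\alpha|/2}\gamma_{Cr}(x-y).$$
For $x$-derivatives with $|\alpha|\le2$, uniform ellipticity and bounded Lipschitz coefficients suffice. See Friedman (1964, Ch. 9) and Ladyzhenskaya et al. (1968, Ch. IV).

**(F2)** $\|T_rf\|_{H^j}\le Cr^{-(j-i)/2}\|f\|_{H^i}$ for integers $0\le i\le j\le3$, by energy estimates.

**(F3)** $\rho_s\ge c$ and $\|\rho_s\|_{C^{m+1}}\le C$, by the maximum principle and Schauder estimates for $\partial_s\rho=L^*\rho$.

**(F4)** For a large constant $\lambda_0$, the maps $(\lambda_0-L)^{-1}:H^1\to H^3$ and $(\lambda_0-L^*)^{-1}:C^{1/2}\to C^{5/2}$ have norms at most $C$, by elliptic regularity.

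Multiplication by a $C^j$ function is bounded on $H^{-j}$. Every element of $H^{-j}$ is a sum of derivatives, of order at most $j$, of $L^2$ functions with controlled norms. Finally, as operators,
$$(\partial_iF)=\partial_i\circ F-F\circ\partial_i. \tag{1}$$

Write $D=L-L'$ and $v_s=\rho_s-\rho'_s$. Set
$$U_{s,\delta}(x,y)=\rho_s(x)p_\delta(x,y)-\rho'_s(x)p'_\delta(x,y),\qquad \eta(s,\delta)=\|U_{s,\delta}\|_{(\delta)}.$$
Then $\mathcal D^2=2\iint_{s+\delta\le1}\eta^2$.

By (F1) and (F3), $\pi_{s,s+\delta}\le C\delta^{-d/2}$. Regarding $k_\delta$ as an integral operator, we get
$$0\le k_\delta\pi_{s,s+\delta}\le C,\qquad \|\pi_{s,s+\delta}\|_{(\delta)}\le C. \tag{2}$$
Thus $W,\mathcal E,\mathcal D$ are bounded on $\Sigma$, and each inequality needs proof only when its right side is small. In parts (a) and (c), we take $\varepsilon=\mathcal E>0$ small and put $\Lambda=\log(1/\varepsilon)$.

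### A.2 Proof of part (a)

We first couple processes whose two-time laws are close in total variation. We then change variables to make this coupling applicable. Here $\|\cdot\|_1$ also denotes the total variation norm of a signed measure.

**Lemma 7.** *Let $X\sim P$ and $Y\sim Q$ be continuous Markov processes on $\mathbb T^d$. Suppose that*
$$\mathbb P\big(\operatorname{dist}(X_s,X_t)>K\sqrt{|t-s|}\big)\le Ce^{-cK^2}$$
*for all $s,t$ and $K>0$, and likewise for $Y$. Suppose also that, for some $0<\tau\le1/e$,*
$$\|P_{s,t}-Q_{s,t}\|_1\le\tau\big(s^{-1}+(t-s)^{-1/2}\big),\qquad 0<s<t\le1.$$
*Then $W(P,Q)\le C\tau\log^{3/2}(1/\tau)$.*

*Proof.* For joint laws $\mu=\mu_1\otimes A$ and $\mu'=\mu_1'\otimes A'$, the triangle inequality gives
$$\int\|A(z,\cdot)-A'(z,\cdot)\|_1\,\mu_1(dz)\le2\|\mu-\mu'\|_1. \tag{3}$$
By the Markov property it follows that, for $s<u<t$,
$$\|P_{s,u,t}-Q_{s,u,t}\|_1\le\|P_{s,u}-Q_{s,u}\|_1+2\|P_{u,t}-Q_{u,t}\|_1. \tag{4}$$

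Let $J=\lceil2\log_2(1/\tau)\rceil$. Couple $X_1,Y_1$ maximally, so that they differ with probability at most $C\tau$. Then visit the dyadic intervals $I=(s,t]$ of generations $0,\dots,J-1$ in order.

At the midpoint of $I$, take the conditional law of each process given its values at the nonzero endpoints of $I$. Couple these two laws maximally. By the Markov property, each process gets its correct law on the grid. Fill in the remaining times from their conditional laws.

Let $A_I$ be the event that the processes agree at the nonzero endpoints of $I$ and disagree at its midpoint. All these times are at least $t/2$. Hence (3) and (4) give
$$\mathbb P(A_I)\le C\tau\big(t^{-1}+|I|^{-1/2}\big).$$

Take $K=C\sqrt{\log(1/\tau)}$. By a union bound, with probability at least $1-\tau$ both paths move at most $K\sqrt{|r-r'|}$ between any two grid times $r,r'$. Suppose this holds and $X_1=Y_1$.

Let $r$ be a grid time with $X_r\ne Y_r$. Among the dyadic intervals whose interior contains $r$, take the largest one, $I$, at whose midpoint the processes disagree. Its nonzero endpoints are either $1$ or midpoints of larger such intervals. So $A_I$ occurs, and $\operatorname{dist}(X_r,Y_r)\le2K|I|^{1/2}$.

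Replacing the time integral by the grid average costs $C2^{-J/2}\le C\tau$. The torus is bounded, so
$$W(P,Q)\le C\tau+2K\sum_I|I|^{3/2}\,\mathbb P(A_I).$$
Generation $j$ contributes to the sum at most
$$C\tau\,2^{-3j/2}\sum_{i=1}^{2^j}\big(2^j/i+2^{j/2}\big)\le C\tau.$$
Therefore $W\le CKJ\tau$. ∎

**Lemma 8.** *There is a $C^3$ diffeomorphism $\Phi=\mathrm{id}+\phi$ with $\|\phi\|_2\le C\varepsilon$ and $\|\nabla\phi\|_\infty\le1/2$ that has the following properties. The generator $\tilde L$ of $\Phi(X)$ is uniformly elliptic, with uniformly bounded Lipschitz coefficients. Moreover, $\tilde L-L'$ is a sum of at most $C$ operators*
$$\partial^\alpha\circ F\circ\partial^{\alpha'},\qquad |\alpha|,|\alpha'|\le2,\quad|\alpha|+|\alpha'|\le3,\quad\|F\|_1\le C\varepsilon. \tag{5}$$

The restriction $|\alpha'|\le2$ is the purpose of the lemma. Applying (1) directly to $D$ would produce terms with $|\alpha'|=3$.

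*Proof.* Solve $(\lambda_0-L^*)w=D^*1$. Integrating the equation shows that $w$ has mean zero. Since $\|D^*1\|_{H^{-3}}\le C\varepsilon$, (F4) and duality give
$$\|w\|_{H^{-1}}\le C\varepsilon,\qquad \|w\|_{C^{5/2}}\le C.$$
Set $\phi=\nabla\Delta^{-1}w$. Then $\operatorname{div}\phi=w$, $\|\phi\|_2\le C\varepsilon$, and $\|\phi\|_{C^3}\le C$. By interpolation, $\|\nabla\phi\|_\infty\le1/2$ in operator norm for small $\varepsilon$, so $\Phi$ is a diffeomorphism. Also
$$\|\nabla\phi\|_2^2\le\|\phi\|_2\|\Delta\phi\|_2\le C\varepsilon.$$

By Itô's formula,
$$\tilde a\circ\Phi=(I+\nabla\phi)a(I+\nabla\phi)^\top,\qquad\tilde b\circ\Phi=b+L\phi.$$
So $\tilde a$ is uniformly elliptic and $\tilde a,\tilde b$ are uniformly bounded and Lipschitz. In particular, removing the composition with $\Phi$ changes them by at most $C|\phi|$.

For $V=\phi\cdot\nabla$ we have
$$[L,V]=\big(\nabla\phi\,a+a\nabla\phi^\top-Va\big):\nabla^2+(L\phi-Vb)\cdot\nabla. \tag{6}$$
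Thus $\tilde L-L-[L,V]$ has coefficients bounded by $C(|\phi|+|\nabla\phi|^2)$. It is a sum of operators (5) with $\alpha=0$.

Put $\zeta=(\lambda_0-L^*1)\phi$. The operator $\zeta\cdot\nabla$ is also of this form. It remains to treat
$$G=D+[L,V]+\zeta\cdot\nabla=g_2:\nabla^2+g_1\cdot\nabla.$$
By (6), $\|g_2\|_{H^{-1}}+\|g_1\|_{H^{-2}}\le C\varepsilon$. The choice of $w$ gives
$$G^*1=D^*1+L^*w-\operatorname{div}(\phi L^*1)-\operatorname{div}\zeta=\lambda_0w-\lambda_0\operatorname{div}\phi=0.$$

Hence $h=g_1-\operatorname{div}g_2$ is divergence-free, with $\|h\|_{H^{-2}}\le C\varepsilon$. Let $\bar h$ be its mean and set $\Omega_{ij}=\Delta^{-1}(\partial_ih_j-\partial_jh_i)$. This matrix is antisymmetric and satisfies $\sum_i\partial_i\Omega_{ij}=h_j-\bar h_j$. Therefore
$$G=\operatorname{div}\big((g_2+\Omega)\nabla\big)+\bar h\cdot\nabla,\qquad\|g_2+\Omega\|_{H^{-1}}+|\bar h|\le C\varepsilon.$$
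Applying (1) once to $g_2+\Omega$ gives (5). ∎

*Proof of (a).* Let tildes refer to $\tilde X=\Phi(X)$. By (F3), $W(P,\tilde P)\le C\|\phi\|_1\le C\varepsilon$. Duhamel's formula reads
$$\tilde T_\delta-T'_\delta=\int_0^\delta T'_r(\tilde L-L')\tilde T_{r'}\,dr,\qquad r'=\delta-r.$$

Insert (5) and integrate by parts so that $\partial^\alpha$ falls on $p'_r$. By (F1), the kernel of the integrand has $L^1(dx\,dy)$ norm at most
$$C\varepsilon\big(r^{-1}r'^{-1/2}+r^{-1/2}r'^{-1}\big).$$
Writing $\tilde L-L'$ in divergence form with bounded coefficients gives the second bound $C(rr')^{-1/2}$. Use the second bound when $\min(r,r')<\varepsilon^2\delta$ and the first otherwise. This yields
$$\|\tilde p_\delta-p'_\delta\|_{L^1(dx\,dy)}\le C\varepsilon\Lambda\delta^{-1/2}. \tag{7}$$

Next decompose
$$\tilde\rho_s-\rho'_s=(\tilde T_s-T'_s)^*\tilde\rho_0+T_s'^*(\tilde\rho_0-\rho_0)+T_s'^*v_0.$$
We bound the three terms in $L^1$.

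- The first is at most $C\varepsilon\Lambda s^{-1/2}$, by (7) and boundedness of $\tilde\rho_0$.
- The second is at most $\int\rho_0(x)\|p'_s(\Phi x,\cdot)-p'_s(x,\cdot)\|_1\,dx\le C\varepsilon s^{-1/2}$, by (F1).
- The third is at most $C\varepsilon/s$, by (F2) and duality.

Combining these with (7) and $\rho'_s\le C$ gives
$$\|\tilde\pi_{s,t}-\pi'_{s,t}\|_1\le C\varepsilon\Lambda\big(s^{-1}+(t-s)^{-1/2}\big).$$
The tail condition of Lemma 7 follows from (F1). That lemma gives $W(\tilde P,P')\le C\varepsilon\Lambda^{5/2}$. ∎

### A.3 Proof of part (b)

Fix $\kappa\in(0,1/e]$ with $\kappa\ge\mathcal D$. In this subsection, $\Lambda=\log(1/\kappa)$.

**Lemma 9.** *Suppose $\|g\|_{H^j}\le N^j$ and $\|f\|_{C^j}\le N^j$ for $0\le j\le m$. Then, for $\delta\le1$,*
$$|\langle g\otimes f,U_{s,\delta}\rangle|\le C\Lambda^{d/4}(1+N^2\delta)^m\eta(s,\delta)+C\kappa.$$

*Proof.* Let $K=C\sqrt\Lambda$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ within distance $K\sqrt\delta$ of the origin and vanishes beyond twice that distance. Its derivatives of order $j\le2m$ can be taken bounded by $C\delta^{-j/2}$. If $K\sqrt\delta\ge1$, take $\chi=1$.

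By (F1) and (F3), the part of the integral weighted by $1-\chi(x-y)$ is at most $Ce^{-cK^2}\le C\kappa$.

For $\psi(x,y)=g(x)f(y)\chi(x-y)$, the Leibniz rule gives
$$\begin{aligned}\|(J_\delta\otimes J_\delta)^{-1/2}\psi\|_2&\le C\sum_{|\alpha|,|\alpha'|\le m}\delta^{(|\alpha|+|\alpha'|)/2}\|\partial_x^\alpha\partial_y^{\alpha'}\psi\|_2\\&\le C(1+N^2\delta)^m(K\sqrt\delta)^{d/2}.\end{aligned}$$
Since $\|(J_\delta\otimes J_\delta)^{1/2}U_{s,\delta}\|_2=\delta^{-d/4}\eta(s,\delta)$, Cauchy–Schwarz finishes the proof. ∎

The next identity recovers the generators from the two-time laws exactly.

**Lemma 10.** *Fix $s$ and put $\vartheta=\rho'_s/\rho_s-1$. For $\lambda>0$ and smooth $f,g$, define*
$$g_\lambda=\rho_s^{-1}(\lambda-L^*)g,\qquad f_\lambda=(\lambda-L')f.$$
*Then*
$$\int_0^\infty e^{-\lambda\delta}\langle g_\lambda\otimes f_\lambda,U_{s,\delta}\rangle\,d\delta=\langle g,\ Df+L(\vartheta f)-\lambda\vartheta f\rangle. \tag{8}$$

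*Proof.* The Laplace transform of $T_\delta$ is $(\lambda-L)^{-1}$, and likewise for $T'_\delta$. So the left side equals
$$\langle g,(\lambda-L')f\rangle-\langle(\lambda-L^*)g,(1+\vartheta)f\rangle.$$
Move $\lambda-L^*$ to the other factor and expand. ∎

*Proof of (b).* For $s\le1/2$ put
$$\kappa_s=\kappa+\Big(\int_0^{1/2}\eta(s,\delta)^2\,d\delta\Big)^{1/2}.$$
Then $\int_0^{1/2}\kappa_s^2\,ds\le2\kappa^2$. Let $\Pi_N$ project onto the frequencies $|\nu|_\infty\le N$, and let $N_0=\lceil\sqrt{2\Lambda}\rceil$.

*Step 1: low frequencies.* Take an integer $N\ge N_0$, a number $\lambda\in\{N^2,2N^2\}$, and a vector $\xi\in\{-1,0,1\}^d$. In (8), choose
$$f=e^{\mathrm iN\xi\cdot x},\qquad g=g_0\bar f,\qquad\text{where }\Pi_Ng_0=g_0,\ \ \|g_0\|_2\le1.$$
For $j\le m$ we have $\|g_\lambda\|_{H^j}+\|f_\lambda\|_{C^j}\le CN^{j+2}$.

Use Lemma 9 for $\delta\le1/2$. For larger $\delta$, bound the pairing by $C\|g_\lambda\|_1\|f_\lambda\|_\infty\le CN^4$. By Cauchy–Schwarz in $\delta$, the left side of (8) has modulus at most
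$$CN^4\big(\Lambda^{d/4}N^{-1}\kappa_s+N^{-2}\kappa+N^{-2}e^{-N^2/2}\big)\le CN^3\Lambda^{d/4}\kappa_s.$$

The right side of (8) equals
$$\big\langle g_0,\ -N^2\xi^\top B_2\,\xi+\mathrm iN\xi\cdot B_1+L\vartheta-\lambda\vartheta\big\rangle,$$
where
$$B_2=a-a'+\vartheta a,\qquad B_1=b-b'+\vartheta b+2a\nabla\vartheta.$$
The coefficients of a quadratic polynomial are fixed linear combinations of its values on $\{-1,0,1\}^d$. Subtracting the expressions for the two values of $\lambda$ isolates $\vartheta$. Taking the supremum over $g_0$ therefore gives
$$\|\Pi_NB_2\|_2+\|\Pi_N\vartheta\|_2+N^{-1}\|\Pi_NB_1\|_2\le CN\Lambda^{d/4}\kappa_s. \tag{9}$$

*Step 2: summing the scales.* Let $j\in\{1,2\}$ and $A\ge\kappa$. Suppose $\|F\|_2\le C$ and $\|\Pi_NF\|_2\le N^jA$ for all $N\ge N_0$. Then
$$\|F\|_{H^{-j}}\le C\Lambda A. \tag{10}$$
Indeed, frequencies up to $N_0$ contribute at most $N_0^2A\le C\Lambda A$. Each of the $O(\Lambda)$ dyadic shells from $N_0$ to $1/\kappa$ contributes at most $CA$. The remaining frequencies contribute at most $C\kappa$.

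Apply (10) to (9), with $j=1$ for $B_2$ and $\vartheta$, and $j=2$ for $B_1$. Since $v_s=-\rho_s\vartheta$, the definitions of $B_1,B_2$ give
$$\|v_s\|_{H^{-1}}+\|a-a'\|_{H^{-1}}+\|b-b'\|_{H^{-2}}\le C\Lambda^{1+d/4}\kappa_s. \tag{11}$$
Averaging over $s\le1/2$ bounds the last two norms by $C\Lambda^{1+d/4}\kappa$.

*Step 3: the initial law.* We have $\partial_sv_s=L^*v_s+D^*\rho'_s$. By (11), this has $H^{-3}$ norm at most $C\Lambda^{1+d/4}\kappa_s$. Hence
$$\|\Pi_Nv_0\|_2\le C\Lambda^{1+d/4}\Big(N\kappa_s+N^3\int_0^s\kappa_r\,dr\Big).$$
Average over $s\in[0,N^{-2}]$ and use $\int_0^{N^{-2}}\kappa_r\,dr\le C\kappa/N$. This gives $\|\Pi_Nv_0\|_2\le CN^2\Lambda^{1+d/4}\kappa$.

By (10), $\|v_0\|_{H^{-2}}\le C\Lambda^{2+d/4}\kappa$. Let $\kappa\downarrow\mathcal D$. ∎

### A.4 Proof of part (c)

Identify a function of $(x,y)$ with its integral operator. Its $L^2$ norm is the Hilbert–Schmidt norm, so
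$$\eta(s,\delta)=\delta^{d/4}\big\|J_\delta^{1/2}\big[\rho_s(T_\delta-T'_\delta)+v_sT'_\delta\big]J_\delta^{1/2}\big\|_{\rm HS}. \tag{12}$$
For $|\alpha|\le3$, (F1) gives
$$\|F\partial^\alpha T_r\|_{\rm HS}+\|T_r\partial^\alpha F\|_{\rm HS}\le C\|F\|_2\,r^{-|\alpha|/2-d/4},\qquad\|T_r\partial^\alpha\|_{L^2\to L^2}\le Cr^{-|\alpha|/2}. \tag{13}$$
Here products denote compositions of operators. Also, $J_\delta^{1/2}$ is a contraction on $L^2$, and it maps $L^2$ to $H^1$ with norm at most $\delta^{-1/2}$.

*The transition term.* Write $T_\delta-T'_\delta=\int_0^\delta T_rDT'_{r'}\,dr$ with $r'=\delta-r$. By (1), $D$ is a sum of at most $C$ operators $\partial^\alpha F\partial^{\alpha'}$ with
$$|\alpha'|\ge1,\qquad|\alpha|+|\alpha'|\le3,\qquad\|F\|_2\le C\varepsilon.$$

If $r\le\delta/2$, bound $F\partial^{\alpha'}T'_{r'}$ in Hilbert–Schmidt norm and $T_r\partial^\alpha$ in operator norm. If $r>\delta/2$, bound $T_r\partial^\alpha F$ in Hilbert–Schmidt norm, and use (F2) in the form
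$$\|\partial^{\alpha'}T'_{r'}J_\delta^{1/2}\|_{L^2\to L^2}\le Cr'^{-(|\alpha'|-1)/2}\delta^{-1/2}.$$
In both cases,
$$\delta^{d/4}\|T_rDT'_{r'}J_\delta^{1/2}\|_{\rm HS}\le\frac{C\varepsilon}{\sqrt\delta\,\min(r,r')}.$$

The left side is also at most $C/\delta$. To see this, let $D$ or $D^*$ act on the transition density with the longer time, and use (F1). Apply this second bound when $\min(r,r')<\varepsilon\delta$. After integration in $r$, the transition term contributes at most $C\varepsilon\Lambda\delta^{-1/2}$ to (12).

*The marginal term.* By (1) and (13), this term contributes at most $C\delta^{-1/2}\|v_s\|_{H^{-1}}$. Duhamel's formula gives
$$\langle v_s,f\rangle=\langle v_0,T'_sf\rangle+\int_0^s\langle\rho_r,DT'_{s-r}f\rangle\,dr.$$
By (F3), $|\langle\rho_r,Dg\rangle|\le C\min(\varepsilon\|g\|_{H^3},\|g\|_2)$. So (F2) yields
$$\|v_s\|_{H^{-1}}\le C\varepsilon s^{-1/2}+C\int_0^1\min(\varepsilon/r,1)\,dr\le C\varepsilon(s^{-1/2}+\Lambda).$$

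Together with (2), these bounds give
$$\eta(s,\delta)\le C\min\big\{1,\ \varepsilon(\Lambda+s^{-1/2})\delta^{-1/2}\big\}.$$
Integrate the square, using the first bound where $\min(s,\delta)<\varepsilon^2$. We obtain $\mathcal D^2\le C\varepsilon^2\Lambda^3$.

The last assertion of Theorem 2 follows from (a) and (b), because $x\ell(x)^q$ is increasing up to a constant factor. ∎

## B Proof of Sample Complexity

### B.1 Upper bounds

*Proof of Theorem 3.* For one observation $(s,t,z)$, write $\delta=t-s$, $\pi=\pi_{s,t}$ and $\pi^\star=\pi^\star_{s,t}$. The score difference between $P^\star$ and $P$ is
$$Z_P=2k_\delta(\pi^\star-\pi)(z)-\|\pi^\star\|_{(\delta)}^2+\|\pi\|_{(\delta)}^2.$$
Its mean is $\mathcal D(P,P^\star)^2$, and $|Z_P|\le C$ by (2).

Since $\pi^\star\le C\delta^{-d/2}$,
$$\int\big(k_\delta(\pi^\star-\pi)\big)^2\pi^\star\le C\delta^{d/2}\|(J_\delta\otimes J_\delta)(\pi^\star-\pi)\|_2^2\le C\|\pi^\star-\pi\|_{(\delta)}^2.$$
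By (2), the difference of the two squared norms in $Z_P$ is at most $C\|\pi^\star-\pi\|_{(\delta)}$ in modulus. Hence $\mathbb EZ_P^2\le C\mathcal D(P,P^\star)^2$.

Apply Bernstein's inequality and a union bound. With probability at least $1-1/n$, every $P\in\mathcal M$ satisfies
$$\big|\hat S(P^\star)-\hat S(P)-\mathcal D(P,P^\star)^2\big|\le\tfrac12\mathcal D(P,P^\star)^2+\frac{C\log(n|\mathcal M|)}n.$$
On this event,
$$\mathcal D(\hat P,P^\star)^2\le3\min_{P\in\mathcal M}\mathcal D(P,P^\star)^2+\frac{C\log(n|\mathcal M|)}n.$$

Let $r$ be the bracketed quantity in Theorem 3, so that $r\ge cn^{-1/2}$. Theorem 2(c) gives $\mathcal D(\hat P,P^\star)\le Cr(\log n)^{3/2}$. The last assertion of Theorem 2 then gives $W(\hat P,P^\star)\le Cr(\log n)^{6+d/4}$. The exceptional event contributes at most $C/n$ to the expectation. ∎

*Proof of Corollary 4.* We have $|\mathcal M|\le(3Rn)^p$, and every $P^\theta$ is within $\mathcal E$-distance $C/n$ of $\mathcal M$. Apply Theorem 3. ∎

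*Proof of Theorem 5(a).* Applying $\Pi_N$ to a triple in $\Sigma$ moves it by at most $CN^{-\beta-2}$ in the norm defining $\mathcal E$. The projected triples lie in a bounded subset of a space of dimension at most $CN^d$.

Cover this subset by balls of radius $N^{-\beta-2}$. For each ball, choose an element of $\Sigma$ whose projection lies in it, if one exists. This gives a $CN^{-\beta-2}$-net $\mathcal M\subset\Sigma$ with $\log|\mathcal M|\le CN^d\log(2N)$. Apply Theorem 3 with $N=\lceil n^{1/(2\beta+4+d)}\rceil$. ∎

### B.2 Lower bound

*Proof of Theorem 5(b).* Take $a=I/2$ and $\rho_0=1$. Since $d\ge2$, there is a nonzero, smooth, divergence-free vector field $\psi$ with compact support in $(0,2\pi)^d$. For $\omega\in\{0,1\}^{N^d}$, define
$$\Psi_\omega(x)=c_0N^{-\beta-2}\sum_{\nu\in\{0,\dots,N-1\}^d}\omega_\nu\,\psi(Nx-2\pi\nu),\qquad b_\omega=\Delta\Psi_\omega.$$
For small $c_0$, the laws $P_\omega$ belong to $\Sigma$. They are stationary because $\operatorname{div}b_\omega=0$.

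For large $N$, the Varshamov–Gilbert lemma provides at least $2^{N^d/8}$ vectors $\omega$ at mutual Hamming distance at least $N^d/8$ (Tsybakov, 2009, Ch. 2).

*Separation.* Take two of these vectors and put $h=b_\omega-b_{\omega'}$. Then $\|h\|_{C^i}\le CN^{i-\beta}$ for $i\le3$, and some component satisfies $\|h_j\|_2^2\ge cN^{-2\beta}$.

Apply (8) with $\lambda=N^2$, $f=e^{\mathrm iNx_j}$ and $g=h_j\bar f$. Here $\vartheta=0$, so the right side is $\mathrm iN\|h_j\|_2^2$. The function $g_\lambda\otimes f_\lambda$ is bounded by $CN^{4-\beta}$ and has Lipschitz constant at most $CN^{5-\beta}$.

For $\delta\le1/2$, stationarity identifies the pairing in (8) with the difference of the expectations of
$$2\int_0^{1/2}g_\lambda(X_t)f_\lambda(X_{t+\delta})\,dt$$
under the two laws. This difference is at most $CN^{5-\beta}W(P_\omega,P_{\omega'})$ in modulus. Therefore
$$cN^{1-2\beta}\le CN^{3-\beta}W(P_\omega,P_{\omega'})+CN^{2-\beta}e^{-N^2/2}.$$
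For large $N$ we conclude that
$$W(P_\omega,P_{\omega'})\ge cN^{-\beta-2}. \tag{14}$$

*Information.* We compare $P_\omega$ with the driftless law $P_0$, under which $X=X_0+B$ with $X_0$ uniform. By stationarity, it suffices to consider the times $0$ and $\delta$.

Write $b=b_\omega$. The Girsanov density on $[0,\delta]$ is $Z_\delta=1+A_\delta+R_\delta$, where
$$A_\delta=\int_0^\delta b(X_r)\cdot dB_r,\qquad R_\delta=\int_0^\delta(Z_r-1)\,b(X_r)\cdot dB_r.$$
Since $\mathbb E(Z_r-1)^2\le e^{\|b\|_\infty^2}-1$, we have $\mathbb ER_\delta^2\le CN^{-4\beta}$.

Because $b$ is divergence-free, $\hat b(\nu)\cdot\nu=0$. So the processes $\hat b(\nu)\cdot B$ and $\nu\cdot B$ are independent. The Brownian bridge formula then gives
$$\mathbb E[A_\delta\mid X_0=x,B_\delta=z]=\sum_{\nu\ne0}\frac{\hat b(\nu)\cdot z}{\delta}\,e^{\mathrm i\nu\cdot x}\int_0^\delta e^{\mathrm ir\nu\cdot z/\delta-|\nu|^2r(\delta-r)/(2\delta)}\,dr.$$
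The last integral has modulus at most $\min(\delta,8|\nu|^{-2})$. Use Parseval's identity in $x$, together with $\mathbb E|\hat b(\nu)\cdot B_\delta|^2=\delta|\hat b(\nu)|^2$. The conditional expectation then has second moment at most
$$\min\big(\delta\|b\|_2^2,\ 64\|\Psi_\omega\|_2^2/\delta\big)\le CN^{-2\beta}\min(\delta,N^{-4}/\delta).$$

The observed pair is a function of $(X_0,B_\delta)$. Its Kullback–Leibler divergence from the driftless pair is at most the $\chi^2$ divergence, and hence at most
$$\mathbb E\big(\mathbb E[Z_\delta-1\mid X_0,B_\delta]\big)^2.$$
The gap $\delta$ has density at most $2$. Averaging over it, one observation has divergence at most
$$CN^{-2\beta-4}\log N+CN^{-4\beta}\le CN^{-2\beta-4}\log N.$$

*Conclusion.* Take $N=\lceil C_1(n\log n)^{1/(2\beta+4+d)}\rceil$ with $C_1$ large. The divergence of the $n$ observations from the common reference is then at most one quarter of the logarithm of the number of hypotheses. By Fano's inequality, every test errs with probability at least $1/2$ under some hypothesis. Combined with (14), this gives risk at least $cN^{-\beta-2}\ge c(n\log n)^{-q}$. ∎

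## C Proof of Sensitivity

*Proof of Proposition 6.* Take
$$a=I,\qquad\rho_0^\pm=1\pm c_0N^{-\beta-1}\cos(Nx_1),\qquad b^\pm=\nabla\log\rho_0^\pm.$$
For small $c_0$, these define stationary laws $P^\pm\in\Sigma$.

The functional $N^{-1}\int_0^1\cos(NX_{t,1})\,dt$ is $1$-Lipschitz. Its expectations under $P^\pm$ are $\pm c_0N^{-\beta-2}/2$. Thus $W(P^+,P^-)\ge c_0N^{-\beta-2}$.

Both laws are invariant under translation by $2\pi/N$ in the first coordinate. So the Fourier coefficients of their two-time laws at $(\nu,\nu')$ vanish unless $\nu_1+\nu_1'\in N\mathbb Z$. Translation by $\pi/N$ exchanges the two laws, so these coefficients agree when $\nu_1+\nu_1'=0$.

Their difference is therefore supported on $|\nu|^2+|\nu'|^2\ge N^2/2$, where it has modulus at most $2$. The Gaussian kernel has Fourier coefficients at most $Ce^{-c(|\nu|^2+|\nu'|^2)}$. Hence
$$\mathcal D_{\rm RBF}^2\le C\sum_{|\nu|^2+|\nu'|^2\ge N^2/2}e^{-c(|\nu|^2+|\nu'|^2)}\le Ce^{-cN^2/4}.$$
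Taking square roots and renaming the constants completes the proof. ∎
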